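\documentclass[a4paper,10pt,oneside]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{The melting of a lattice under Dyson's Brownian motion on the circle:
decay of the Bragg peaks for every $\beta>0$.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Dyson's Brownian motion for $N$ particles on a circle of length $N$,
started from the integer lattice. At $\beta=2$ this is the periodic form of
Johansson's model of number variance saturation. For every fixed $\beta>0$ and
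$m\geq1$ we prove that the $m$th Fourier coefficient of the particle density is
$(2N\sinh(\pi^2\beta t/N))^{-2m^2/\beta}(A_m(\beta)+o(1))$ as $t\to\infty$,
uniformly in $N\geq t$. The amplitude $A_m(\beta)$ is an explicit product of
Gamma functions. It never vanishes for irrational $\beta$, and for $\beta/2=p/q$
in lowest terms it vanishes exactly when $m>p$. The formula extends to higher
correlation functions tested against entire functions of Gaussian decay, with
amplitudes given by equilibrium expectations. A localized version holds for
starting positions within a small power of $t$ of the lattice. The proof drives
the particles into the complex plane.
\end{abstract}

\section*{Introduction}

Consider a point process on $\mathbb{R}$ whose law is invariant under integer
translations, with on average one point per period. Its intensity measure $\rho$
is periodic, and we call
\[
\hat\rho_m:=\int_{[0,1)}e^{2\pi imx}\,\rho(\ud x),\qquad m\geq1,
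\]
its \textit{Bragg peaks}. They measure how much of the lattice can still be seen.
They also enter the number variance. Let $V[L]$ be the variance of the number of
points in $[b,b+L]$, averaged over $b\in[0,1]$. If the process is given an
independent uniform shift, then conditioning on the shift and using Parseval's
identity shows that its number variance is
\begin{equation}\label{nv}
V[L]+V^{\rm osc}[L],\qquad
V^{\rm osc}[L]:=\frac{2}{\pi^2}\sum_{m\geq1}|\hat\rho_m|^2\,
\frac{\sin^2(\pi mL)}{m^2}.
\end{equation}
So when $V[L]$ saturates, the Bragg peaks describe the oscillation which remains.
That a bounded number variance always comes with some periodic structure is a
theorem of Aizenman, Goldstein and Lebowitz \cite{agl}.

Johansson \cite{joh} modelled the saturation predicted by Berry \cite{berry} for
the Riemann zeros by non-colliding Brownian motions started from a lattice. To
separate the effect of the starting positions from that of the repulsion, Hambly
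and Jones \cite{hj} let the particles move as independent symmetric
$\alpha$-stable processes. They found that $V[L]$ still saturates when
$\alpha>1$. The Bragg peaks, however, distinguish the two systems sharply. For
independent particles $\hat\rho_m$ is a value of the characteristic function of
one displacement, and so decays exponentially in time. For Johansson's model the
determinantal formulas (see also \cite{for96,kt}) give the density
\begin{equation}\label{johdens}
1+\frac{\cos2\pi x}{2\pi^2t}
\end{equation}
up to exponentially small terms. Thus repulsion protects the lattice, but only
through its first peak.

Both the independent Brownian system ($\beta=0$) and Johansson's ($\beta=2$)
belong to the family of Dyson's Brownian motions \cite{dyson}. In this paper we
find how the lattice melts throughout the family. We work with $N$ particles on a
circle of length $N$, and all estimates are uniform in $N\geq t$. In particular,
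for every fixed $\beta>0$ and $m\geq1$, as $t\to\infty$ with $t/N\to0$,
\begin{equation}\label{intro}
\hat\rho_m(t)=\frac{A_m(\beta)+o(1)}{(2\pi^2\beta t)^{2m^2/\beta}},\qquad
A_m(\beta):=\frac{\prod_{j=1}^{m}\Gamma(1+2j/\beta)}
{\prod_{j=1}^{m-1}\Gamma(1-2j/\beta)}.
\end{equation}
The single peak in \eqref{johdens} is therefore an arithmetic phenomenon. If
$\beta/2=p/q$ in lowest terms then exactly $p$ amplitudes are non-zero, whereas
for irrational $\beta$ every peak decays as a power of $t$.

The exponents $2m^2/\beta$ are those of Haldane's theory of one-dimensional
fluids \cite{haldane}. The squares of the numbers $A_m(\beta)$ occur in the
expansion of the \textit{equilibrium} pair correlation; see \cite{forbook} for
even $\beta$ and \cite{gk} for a replica calculation. The leading term of that
expansion was recently proved for all $\beta$ by Assiotis \cite{ass}. Out of
equilibrium, the main tool for $\beta\neq2$ has been the coupling and
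homogenization method of \cite{beyy,lsy,bou}. Its optimal accuracy, reached by
Bourgade \cite{bou}, is $1/t$ in our units, up to subpolynomial factors. The
quantity in \eqref{intro} is far smaller than this whenever $2m^2>\beta$, and so
for every $m$ when $\beta<2$. It is small because of cancellation, which a
coupling of real particles does not detect. We know of no earlier proof of
\eqref{intro} for general $\beta$, even for $m=1$.

We remove the cancellation by giving the particles an imaginary drift. This is a
dynamical version of the complex translations of McBryan and Spencer \cite{ms}.
It works because the Dyson force, which is repulsive along the real axis, is
attractive in the imaginary direction, as it is for zeros under the heat flow
\cite{db}. The drift gives only an upper bound. But the bound holds for complex
starting positions, and analyticity then turns it into an asymptotic formula.

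In the first section we state the results and compute the amplitudes. In the
second we construct the complex particle system and prove the upper bound. In the
third we deduce that the starting positions matter only through a phase, show
that this phase is nearly Gaussian, and complete the proofs.

\section{The Bragg peaks of Dyson's Brownian motion}

\subsection{The model}

Fix $\beta>0$ and put $\theta=\beta/2$, $c=\pi\theta$. A \textit{configuration}
is a sequence $(x_j)_{j\in\Z}$ with $x_{j+N}=x_j+N$. We write
$\bar x=N^{-1}\sum_{j=1}^N(x_j-j)$, and $\mathbf{o}$ for the lattice $x_j=j$. Sums
over particles with no stated range are over $\Z$, as symmetric limits when
necessary. Let $B_1,\dots,B_N$ be independent Brownian motions and
$B_{j+N}=B_j$. Dyson's Brownian motion is the solution of
\begin{equation}\label{dbm}
\ud X_j=\ud B_j+\theta\sum_{k\neq j}\frac{\ud t}{X_j-X_k}
=\ud B_j+\theta\sum_{\substack{1\leq k\leq N\\k\neq j}}
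\frac{\pi}{N}\cot\frac{\pi(X_j-X_k)}{N}\,\ud t,\qquad 1\leq j\leq N.
\end{equation}
By \cite{cl}, for every $\beta>0$ and every ordered real starting configuration
there is a unique ordered strong solution. The drift is integrable in time, and
there is no boundary term although particles collide when $\beta<1$. We write
$P_t$ for the semigroup and $\mathcal{L}$ for the generator.

Call a random configuration \textit{homogeneous} if the law of $(x_j-j)_j$ is
invariant under shifts of the index. The dynamics preserve this property. As
$\cot$ decreases on $(0,\pi)$, the $\ell^p$ distance over a period between two
solutions with the same noise does not increase. The drift vanishes at
$\mathbf{o}$, so for the same reason It\^o's formula for $\sum_{j=1}^N(X_j-j)^p$
gives
\begin{equation}\label{crude}
\|X_j(t)-j\|_p^2\leq\|X_0(0)\|_p^2+(p-1)t
\end{equation}
for a homogeneous start and even $p$. Here $\|\cdot\|_p$ is the norm of
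$L^p(\PP)$.

The equilibrium is the circular $\beta$-ensemble, with density proportional to
$\prod_{1\leq j<k\leq N}|\sin(\pi(y_j-y_k)/N)|^\beta$. The letter $\mathbf{y}$
will denote a sample from it, ordered and labelled so that $\bar y\in[0,1)$. Then
$\mathbf{y}$ is homogeneous, and $\bar y$ is uniform and independent of
$\mathbf{y}-\bar y$. Under \eqref{dbm} the centre $\bar X$ moves as
$\bar B=N^{-1}\sum_{j=1}^NB_j$, independently of $X-\bar X$, and the law of
$\mathbf{y}-\bar y$ is stationary for $X-\bar X$.

\subsection{The decay of the peaks}

Fix $n\geq0$ and entire functions $g_1,\dots,g_n$ with
$|g_l(x+iy)|\leq Ce^{Cy^2-x^2/C}$, and put
$G(x)=\prod_{l=1}^n\sum_kg_l(x_k)$. For the process started from $\mathbf{o}$
define
\[
\hat\rho_m(t;G):=\E\big[e^{2\pi imX_0(t)}\,G\big(X(t)-X_0(t)\big)\big].
\]
When $n=0$, so that $G=1$, this is the Bragg peak $\hat\rho_m(t)$. In general it
is the $m$th Fourier coefficient of an $(n+1)$-point moment measure. Throughout,
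\[
\Delta=\frac{2m^2}{\beta},\qquad T(t)=2N\sinh\frac{\pi^2\beta t}{N},\qquad
\kappa=\frac1{500}.
\]
Note that $T(t)$ is comparable to $t$ for $t\leq N$. Constants may depend on
$\beta,m,G$ and on exponents such as $\epsilon,\delta,p$, but never on $N$, $t$
or the starting configuration.

\begin{thm}\label{main}
Let $\beta>0$ and $m\geq1$. For $1\leq t\leq N$,
\[
\hat\rho_m(t;G)=T(t)^{-\Delta}\big(A_{m,N}(G)+O(t^{-\kappa})\big),
\]
where
$A_{m,N}(G):=N^{\Delta}\,\E\big[e^{2\pi im(y_0-\bar y)}G(\mathbf{y}-y_0)\big]$
is bounded in $N$. For the density, with $A_m(\beta)$ as in \eqref{intro},
\begin{equation}\label{dens}
\hat\rho_m(t)=T(t)^{-\Delta}\big(A_m(\beta)+O(t^{-\kappa})\big).
\end{equation}
\end{thm}

For other starting positions the density is not periodic, and we look at it
through a window. Let $\chi_w$ be the centered normal density of variance $w^2$,
and set
\begin{gather*}
F_w(x):=\sum_j\chi_w(x_j)\,e^{2\pi imx_j}\,G(x-x_j),\\
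\Theta_t(x):=\sum_jp_t(j)\,(x_j-j),\qquad
p_t(j):=\frac{1}{\pi}\,\frac{ct}{j^2+c^2t^2}.
\end{gather*}
Thus $\Theta_t$ averages the initial displacements against a symmetric Cauchy
density, as in the homogenization theory of \cite{beyy}.

\begin{thm}\label{general}
Let $\beta>0$, $m\geq1$, $1\leq t\leq N$ and $w=t^{1/100}$. If $x$ is an ordered
real configuration with $\max_j|x_j-j|\leq t^\kappa$, then
\[
P_tF_w(x)=T(t)^{-\Delta}\big(A_{m,N}(G)\,e^{2\pi im\Theta_t(x)}
+O(t^{-\kappa})\big).
\]
\end{thm}

Both theorems are proved in Section \ref{secend}. We record two consequences. The
first is immediate from \eqref{dens}, and its case $\beta=2$ agrees with
\eqref{johdens}.

\begin{cor}[Classical cases]
As $t\to\infty$ with $t/N\to0$,
\[
\hat\rho_1(t)\sim\frac{1}{2\pi^4t^2}\ \ (\beta=1),\qquad
\hat\rho_1(t)\sim\frac{1}{4\pi^2t}\ \ (\beta=2),\qquad
\hat\rho_1(t)\sim\frac{1}{4\sqrt{2\pi t}}\ \ (\beta=4).
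\]
For $\beta=4$ we also have $\hat\rho_2(t)\sim1/(128\pi^4t^2)$. All other
amplitudes vanish for these three values of $\beta$.
\end{cor}

\begin{cor}[Number variance]\label{cornv}
For every $\beta>0$ the oscillating term in \eqref{nv}, for the process started
from $\mathbf{o}$, satisfies
\[
V_t^{\rm osc}[L]=\frac{2\,\Gamma(1+2/\beta)^2}{\pi^2\,T(t)^{4/\beta}}
\big(\sin^2(\pi L)+o(1)\big)
\]
as $t\to\infty$, uniformly in $L$ and in $N\geq t$.
\end{cor}

\subsection{The amplitudes}

We expand a power sum in Jack polynomials, as in Ha's work \cite{ha} on the
equilibrium dynamics. Let $\alpha=2/\beta$. The following facts are in
\cite[VI.10]{mac}. The Jack functions $J_\lambda=c_\lambda P_\lambda$ are
orthogonal for the product
$\langle\mathsf{p}_\mu,\mathsf{p}_{\mu'}\rangle
=\delta_{\mu\mu'}z_\mu\alpha^{\ell(\mu)}$ on power sums. Their squared norms are
$c_\lambda c'_\lambda$, where
$c'_\lambda=\prod_{s\in\lambda}(\alpha(a(s)+1)+l(s))$ in terms of arm and leg
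lengths. Sending every $\mathsf{p}_r$ to $u$ sends $J_\lambda$ to
$\prod_{(i,j)\in\lambda}(u+\alpha(j-1)-(i-1))$. The term linear in $u$ gives the
coefficient of $\mathsf{p}_{|\lambda|}$ in $J_\lambda$, and hence
\begin{equation}\label{jack}
\mathsf{p}_r=r\alpha\sum_{|\lambda|=r}\frac{\vartheta_\lambda}{c'_\lambda}
P_\lambda,\qquad
\vartheta_\lambda=\prod_{(i,j)\in\lambda\setminus\{(1,1)\}}
\big(\alpha(j-1)-(i-1)\big).
\end{equation}
In the $N$ variables $e^{2\pi ix_j/N}$, the $P_\lambda$ with more than $N$ rows
vanish and the others are orthogonal under the circular $\beta$-ensemble.

\begin{prop}\label{amp}
$A_{m,N}(1)=A_m(\beta)+O(1/N)$.
\end{prop}
\begin{proof}
By homogeneity
$N^{-\Delta}A_{m,N}(1)=N^{-1}\E[\mathsf{p}_{mN}\,e^{-2\pi im\bar y}]$. For the
rectangle $\lambda=(m^N)$ we have
$P_\lambda=(-1)^{m(N+1)}e^{2\pi im\bar y}$, so only this term of \eqref{jack}
contributes. Taking the products column by column gives
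\[
N^{-\Delta}A_{m,N}(1)=(-1)^{m-1}m\alpha\,(N-1)!\,
\frac{\prod_{j=1}^{m-1}(-\alpha j)_N}{\prod_{j=1}^{m}(\alpha j)_N},
\]
where $(u)_N=u(u+1)\cdots(u+N-1)$. Now use
$(u)_N=(N-1)!\,N^u(1/\Gamma(u)+O(1/N))$ and
$\Gamma(u)/\Gamma(-u)=-\Gamma(1+u)/\Gamma(1-u)$.
\end{proof}

The peaks whose amplitude vanishes are exponentially small, at least when
$\log N=o(t)$.

\begin{prop}\label{rational}
If $\beta/2=p/q$ with $p,q$ positive integers and $m>p$, then
$|\hat\rho_m(t)|\leq CN^{(m-1)/2}\exp(-2\pi^2(m-p)^2t/q)$.
\end{prop}
\begin{proof}
We have $\mathcal{L}P_\lambda=-E_\lambda P_\lambda$ (see
\cite[Ch.~11--12]{forbook}), where
\[
E_\lambda=\frac{2\pi^2}{N^2}\sum_{i=1}^N
\big(\lambda_i^2+\theta(N+1-2i)\lambda_i\big)
\geq\frac{2\pi^2}{N^2}\sum_{i=1}^N\lambda_i^2 .
\]
If $\vartheta_\lambda\neq0$ then $\lambda_{q+1}\leq p$. If also $|\lambda|=mN$
and $\lambda$ has at most $N$ rows, then its first $q$ rows hold at least
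$(m-p)N$ boxes, so $E_\lambda\geq2\pi^2(m-p)^2/q$. At $\mathbf{o}$ the power sum
$\mathsf{p}_r$ equals $N$ if $N$ divides $r$, and vanishes otherwise. So
evaluation at $\mathbf{o}$, in degree $mN$, has squared norm
$\sum_{|\mu|=m}(N/\alpha)^{\ell(\mu)}/z_\mu\leq CN^m$ for
$\langle\cdot,\cdot\rangle$. Since
$\langle\mathsf{p}_{mN},\mathsf{p}_{mN}\rangle=mN\alpha$ and
$\hat\rho_m(t)=N^{-1}P_t\mathsf{p}_{mN}(\mathbf{o})$, the Cauchy--Schwarz
inequality gives the result.
\end{proof}

\section{Particles in the complex plane}

\subsection{An imaginary change of drift}

Let $z$ be a complex configuration and $\nu\in(0,1]$ a regularization parameter.
We define $Z_j=\xi_j+iY_j$ by $Z(0)=z$ and
\begin{equation}\label{cdbm}
\ud Z_j=\ud B_j+\theta\sum_{k\neq j}\frac{\overline{Z_j-Z_k}}{D_{jk}}\,\ud r
+ib_j\,\ud r,\qquad D_{jk}=|Z_j-Z_k|^2+\nu^2.
\end{equation}
Here $b_j=b(r,\xi_j)$ for a bounded real function $b$, Lipschitz and $N$-periodic
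in space, which may be switched off at a stopping time. The coefficients are
Lipschitz, so there is a global solution. Put
\[
J_r=\frac12\int_0^r\sum_{j=1}^Nb_j^2\,\ud s,\qquad
W_r=\exp\Big(J_r-i\int_0^r\sum_{j=1}^Nb_j\,\ud B_j\Big).
\]

\begin{lem}\label{tilt}
Fix $N$, $t$ and $z$.
\begin{enumerate}
\item We have $|Y_j(r)|\leq\max_k|\im z_k|+\int_0^r\max_k|b_k|\,\ud s$. If $z$ is
real and $b\geq0$ then $Y_j\geq0$.
\item The variable $R_\nu:=\int_0^t\sum_{j=1}^N\sum_{k\neq j}\nu^2/D_{jk}\,\ud r$
tends to $0$ in $L^1$ as $\nu\to0$.
\item Let $F$ be entire, symmetric and $N$-periodic in each of $z_1,\dots,z_N$.
Then $P_tF$ extends to an entire function, and
$P_tF(z)=\lim_{\nu\to0}\E[W_tF(Z(t))]$.
\end{enumerate}
\end{lem}
\begin{proof}
The first part is the maximum principle for
\begin{equation}\label{Yeq}
\dot Y_j=\theta\sum_{k\neq j}\frac{Y_k-Y_j}{D_{jk}}+b_j .
\end{equation}

For the second part, constants may depend on $N$ and $t$. For small $\nu$ choose
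an even $N$-periodic $C^2$ function $\phi$ with $|\phi|\leq C$, $\phi''\geq-C$,
and $\phi''\geq\nu^{-1/2}$ on $[-\sqrt\nu,\sqrt\nu]$. Let
$\Phi=\sum\phi(\xi_j-\xi_k)$, the sum being over distinct $j,k$ in
$\{1,\dots,N\}$. Let $d\in[-N/2,N/2]$ be congruent to $\xi_j-\xi_k$ modulo $N$.
The real part $f_{jk}$ of the force exerted on $Z_j$ by $Z_k$ and its images is
\[
f_{jk}=\frac{\theta\pi}{N}\,\frac{\sin(2\pi d/N)}{\cosh(2\pi y/N)-\cos(2\pi d/N)},
\qquad y^2=(Y_j-Y_k)^2+\nu^2 .
\]
It is antisymmetric and $0\leq d\,f_{jk}\leq\theta$. As $\phi''\geq-C$, it
follows that $f_{jk}(\partial_j\Phi-\partial_k\Phi)\geq-C$. It\^o's formula for
the bounded function $\Phi$ now shows that the expected time for which
$|d|\leq\sqrt\nu$ is at most $C\sqrt\nu$. Hence $\E R_\nu\leq C\sqrt\nu$.

For the third part, note that
$\overline{(Z_j-Z_k)}/D_{jk}=(1-\nu^2/D_{jk})/(Z_j-Z_k)$. If $f$ is symmetric,
periodic and holomorphic near a closed strip containing the particles, then
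$(\partial_jf-\partial_kf)/(Z_j-Z_k)$ is bounded. Therefore
\begin{equation}\label{ito}
\ud f(Z)=\mathcal{L}f\,\ud r+\sum_{j=1}^N\partial_jf\,(\ud B_j+ib_j\,\ud r)
\end{equation}
up to a term whose total variation is at most $C(N,f)R_\nu$. Suppose first that
$F$ is a trigonometric polynomial. The operator $\mathcal{L}$ preserves the
symmetric trigonometric polynomials with a given bound on the degree in each
variable, so $P_{t-r}F=e^{(t-r)\mathcal{L}}F$ is another such polynomial. Since
$\ud W=-iW\sum_{j=1}^Nb_j\ud B_j$, the covariation with $W$ cancels the terms
$ib_j\partial_jf$ in \eqref{ito}. So $W_rP_{t-r}F(Z(r))$ is a martingale up to
$O(R_\nu)$, which proves the formula. Taking $b=0$ shows that $P_t$ contracts the
supremum norm on every strip $\{\max_j|\im z_j|\leq H\}$. The general case
follows because the Fourier series of $F$ converges uniformly on strips.
\end{proof}

From now on $\nu$ is sent to zero first, and we omit terms bounded by
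$C(N,t)R_\nu$.

We shall apply \eqref{ito} to two functions. For $\zeta$ above all the particles
let
\[
S(\zeta)=\sum_j\frac1{z_j-\zeta},\qquad
\Lambda(\zeta)=\frac{i\pi}{N}\sum_{j=1}^N(z_j-j)
+\sum_{j=1}^N\log\big(1-e^{2\pi i(\zeta-z_j)/N}\big).
\]
A prime will denote $\partial_\zeta$, and a subscript the time at which the
configuration is taken. We have
$\partial_j\Lambda=\frac\pi N\cot\frac{\pi(z_j-\zeta)}N$ and $\Lambda'=i\pi-S$.
The identity $(\cot u-\cot v)\cot(u-v)=-1-\cot u\cot v$ gives the first of the
following formulas, and differentiation gives the second:
\begin{equation}\label{gen}
\mathcal{L}\Lambda=-\frac\theta2(S^2+\pi^2)+\frac{\theta-1}2S',\qquad
\mathcal{L}S=\theta SS'+\frac{1-\theta}2S''.
\end{equation}

\subsection{An upper bound with the correct exponent}

\begin{prop}\label{upper}
Let $0<\delta\leq1/100$ and $H=t^\delta$, with $t\leq N$ sufficiently large. If
$z$ is a complex configuration with $|z_j-j|\leq\sqrt t$ and $|\im z_j|\leq H/2$
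for all $j$, then
\[
|P_tF_H(z)|\leq C\,t^{-\Delta}H^{80\Delta+10n+10}\,
\big|e^{2\pi im\Theta_t(z)}\big| .
\]
For real $z$ the same bound holds, with the same constant, if the frequency $m$
in the definition of $F_H$ is replaced by any $m'\geq m$.
\end{prop}

We need three lemmas, in which we keep these assumptions. Call an event
\textit{very likely} if its complement has probability at most $Ce^{-H^3}$ in the
limit $\nu\to0$. We shall often use the inequality
$\PP[\sup|M|\geq u,\ \langle M\rangle\leq v]\leq2e^{-u^2/2v}$ for real continuous
local martingales started at zero. The first lemma adapts the method of
characteristics of Huang and Landon \cite{hl} to complex particles.

\begin{lem}\label{local}
Suppose that $\int_0^t\max_j|b_j|\,\ud r\leq H/2$. It is very likely that
\[
|S_r(\zeta)-i\pi|\leq C\big(t^{-1/2}+H^3/\im\zeta\big)
\]
for all $r\leq t$ and all $\zeta$ with $|\re\zeta|\leq ct$, $\im\zeta\geq H^4$
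and $ct/4\leq\im\zeta+cr\leq4ct$. Moreover
$\mathcal{N}:=\sum_j(1+\xi_j(t)^2)^{-1}$ satisfies $\|\mathcal{N}\|_p\leq Ct$.
\end{lem}
\begin{proof}
By Lemma \ref{tilt} we have $|Y_j|\leq H$. Hence, with $\eta=\im\zeta-H$,
\begin{equation}\label{ward}
\sum_j|Z_j-\zeta|^{-2}\leq\frac{\im S(\zeta)}{\eta}.
\end{equation}
Take $\omega$ with $ct/8\leq\im\omega\leq8ct$. Comparison with the lattice gives
$S_0(\omega)=i\pi+O(t^{-1/2})$. Follow the line
$\zeta_r=\omega-\theta rS_0(\omega)$, with $\eta_r=\im\zeta_r-H$, until $r=t$ or
$\eta_r=H^4/2$. Put $U_r=S_r(\zeta_r)-S_0(\omega)$, and stop also if
$|U_r|=H^3/\eta_r$. Up to this time $\im S_r(\zeta_r)\leq4$. By \eqref{ito} and
\eqref{gen},
\[
\ud U=\theta S'U\,\ud r+\ud E,\qquad
\ud E=\frac{1-\theta}2S''\,\ud r-\sum_j\frac{\ud B_j+ib_j\,\ud r}{(Z_j-\zeta_r)^2}.
\]
By \eqref{ward}, the two drift terms contribute at most $CH/\eta_r$ to $E_r$.
Since $\eta_r\leq CN$, the images of any one particle contribute at most
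$C/\eta_r^2$ to the sum in \eqref{ward}. So the martingale part of $E$ has
quadratic variation at most $C\int_0^r\eta_s^{-3}\ud s\leq C/\eta_r^2$. Working
on each dyadic range of $\eta_r$, we get $|E_r|\leq H^2/\eta_r$ for all $r$,
outside an event of probability $C\log t\cdot e^{-H^4/C}$.

Next, $\theta|S'|\leq\lambda_r:=\theta(\im S_0(\omega)+H^3/\eta_r)/\eta_r$, and
$\exp\int_s^r\lambda\leq2\eta_s/\eta_r$. Gronwall's inequality gives
\[
|U_r|\leq\frac{H^2}{\eta_r}+\int_0^r\lambda_s\frac{H^2}{\eta_s}\,
\frac{2\eta_s}{\eta_r}\,\ud s\leq\frac{CH^2\log t}{\eta_r}<\frac{H^3}{\eta_r}.
\]
So the last stopping condition is never met.

Every $(r,\zeta)$ in the statement lies on one of these lines, because
$\omega\mapsto\zeta+\theta rS_0(\omega)$ is a contraction of the disc of radius
$ct/16$ about $\zeta+icr$. Take a union bound over a grid of values of $\omega$
with mesh $1/t$ and $|\re\omega|\leq2ct$. The estimate extends from the grid
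lines to all points, since $|S'|\leq C/\eta$ near those lines by \eqref{ward} and
Harnack's inequality.

Finally, set $b=0$ after time $t$ and apply what we have proved with $t$ replaced
by $t'\in[t,N]$, at the point $r=t$, $\zeta=ict'$. As
$\mathcal{N}\leq Ct'\im S_t(ict')$, we find that
$\PP[\mathcal{N}>Ct']\leq C\exp(-t'^{\,3\delta})$. Also $\mathcal{N}\leq CN$
always, and the moment bound follows.
\end{proof}

For the rest of this section put
\[
\eta_r=H^{10}+c(t-r),\qquad h_j=\frac1{\xi_j-i\eta_r},\qquad
\psi_j=\im h_j=\eta_r|h_j|^2,\qquad\tilde\psi_j=\sum_{l}\psi_{j+lN},
\]
so that $\tilde\psi_j\leq C/\eta_r$. Let $e_r=t^{-1/2}+H^3/\eta_r$. Both $e_r$
and $\int_0^te_r\eta_r^{-1}\ud r$ are $O(H^{-7})$. By \eqref{ward}, replacing
each $Z_j$ by $\xi_j$ changes $S(\zeta)$ by $O(H\im S/\im\zeta)$. So on the event
of Lemma \ref{local}, using Cauchy's estimate on the disc of radius $\eta_r/2$
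about $i\eta_r$,
\begin{equation}\label{hsum}
\sum_jh_j=i\pi+O(e_r),\qquad\sum_jh_j^2=O(e_r/\eta_r).
\end{equation}
We follow the imaginary parts through the sums
\[
K_r[\phi]=\sum_j\phi(Y_j)\psi_j,\qquad
\mathcal{E}_r=\sum_{j\neq k}\psi_j\frac{(Y_j-Y_k)^2}{D_{jk}} .
\]
The cancellation of singularities in the next lemma is the one found by Bourgade
\cite{bou} for the linearized real flow.

\begin{lem}\label{weighted}
Let $\phi$ be a real quadratic polynomial with $\phi''=2\lambda>0$ and
$|\phi|\leq\lambda H^{20}/2$ on $[-H,H]$. There is a local martingale $M$ such
that, on the event of Lemma \ref{local},
\begin{gather*}
\ud K_r[\phi]\leq\ud M_r+\Big(\sum_j\phi'(Y_j)\psi_jb_j
+\frac{Ce_r}{\eta_r}K_r[|\phi|]-\frac{\theta\lambda}2\mathcal{E}_r\Big)\ud r,\\
\frac{\ud\langle M\rangle_r}{\ud r}\leq\min\Big\{\frac{K_r[|\phi|]^2}{\eta_r^2},\
\frac{C\max_j\phi(Y_j)^2}{\eta_r^3}\Big\}.
\end{gather*}
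\end{lem}
\begin{proof}
Write $\phi_j=\phi(Y_j)$. The martingale is
$\ud M=-\sum_j\phi_j\im(h_j^2)\,\ud B_j$, and the bounds on it follow from
$|h_j|^2=\psi_j/\eta_r$ and $\tilde\psi_j\leq C/\eta_r$. In the term coming from
\eqref{Yeq} we use
$\phi'(Y_j)(Y_k-Y_j)=\phi_k-\phi_j-\lambda(Y_k-Y_j)^2$ and then exchange $j$ and
$k$. The real and imaginary parts of the interaction together contribute
\[
\theta\sum_j\phi_j\sum_{k\neq j}
\frac{\im\big(h_k-h_j+(\xi_k-\xi_j)h_j^2\big)}{D_{jk}}-\theta\lambda\mathcal{E}_r .
\]
The numerator equals $(\xi_k-\xi_j)^2\im(h_j^2h_k)$, and
$(\xi_k-\xi_j)^2=D_{jk}-(Y_j-Y_k)^2-\nu^2$. Adding the It\^o correction and the
derivative of $\eta_r$, the drift apart from the term in $b$ is
\[
\sum_j\phi_j\im\Big(\theta h_j^2\Big(\sum_kh_k-i\pi\Big)+(1-\theta)h_j^3\Big)
-\theta\sum_{j\neq k}\phi_j\im(h_j^2h_k)\frac{(Y_j-Y_k)^2}{D_{jk}}
-\theta\lambda\mathcal{E}_r .
\]
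By \eqref{hsum} the first sum is at most $Ce_r\eta_r^{-1}K_r[|\phi|]$. Since
$|\phi_jh_j^2h_k|\leq|\phi_j|\psi_j/\eta_r^2\leq\lambda\psi_j/2$, the second is
absorbed by half of the last term.
\end{proof}

We now choose the drift. Define $r_0$ by $\eta_{r_0}=H^{80}$. Take
$b_j=2m\tilde\psi_j$ until time $r_0$, or until $J_r$ reaches $\log^2t$ if that
happens earlier, and $b_j=0$ afterwards. Then
$\int\max_j|b_j|\,\ud r\leq C\log t\leq H/2$, as Lemma \ref{local} requires.

\begin{lem}\label{confine}
It is very likely that $J_t\geq\Delta\log(t/H^{80})-C$ and that
\[
\Big|Y_j(t)-\im\Theta_t(z)-\frac{J_t}{\pi m}\Big|\leq1
\qquad\textrm{whenever }|\xi_j(t)|\leq H^{10}.
\]
\end{lem}
\begin{proof}
We work on the event of Lemma \ref{local}. While the drift is on, \eqref{hsum}
gives
\[
\dot J_r\geq2m^2\sum_j\psi_j^2=m^2\sum_j\Big(\frac{\psi_j}{\eta_r}-\re h_j^2\Big)
\geq\frac{\pi m^2-Ce_r}{\eta_r}.
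\]
As $\pi m^2/c=\Delta$, the bound on $J_t$ follows.

Next we find the mean height of the particles. Note that
$\sum_j\psi_jb_j=\dot J_r/m$. Apply Lemma \ref{weighted} to the two polynomials
$\phi(y)=\pm y+H^{-18}y^2$. The martingales have quadratic variation at most
$CH^{-18}$, so it is very likely that they stay below $H^{-7}$ in absolute value.
The terms containing $e_r$ integrate to $O(H^{-6})$. The two inequalities
together give
\[
K_r[y]=K_0[y]+J_r/m+O(H^{-6}),\qquad0\leq r\leq t .
\]
Put $a=(K_0[y]+J_{r_0}/m)/\pi$. This is known at time $r_0$, and $|a|\leq CH$. At
time zero $\psi_j=\pi p_t(j)(1+O(t^{-1/2}))$. With \eqref{hsum} we conclude that
\begin{equation}\label{mean}
a=\im\Theta_t(z)+\frac{J_t}{\pi m}+O(Ht^{-1/2}),\qquad
K_r[y-a]=O(H^{-6})\quad(r_0\leq r\leq t).
\end{equation}

It remains to show that the particles gather at this height. For $r\geq r_0$ let
$Q_r=K_r[(y-a)^2]$. We have
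\[
\frac1{\psi_j}+\frac1{\psi_k}=\frac{\xi_j^2+\xi_k^2+2\eta_r^2}{\eta_r}
\geq\frac{D_{jk}}{2\eta_r}.
\]
Symmetrizing $\mathcal{E}_r$ therefore gives
\[
\mathcal{E}_r\geq\frac1{4\eta_r}\sum_{j,k}\psi_j\psi_k(Y_j-Y_k)^2
=\frac{K_r[1]\,Q_r-K_r[y-a]^2}{2\eta_r}\geq\frac{3Q_r-CH^{-12}}{2\eta_r}.
\]
Apply Lemma \ref{weighted} from time $r_0$ with $\phi(y)=(y-a)^2$. Since
$3\theta/4\geq c/5$,
\[
\ud Q_r\leq Q_r\,\ud\tilde M_r
+\frac{(Ce_r-c/5)\,Q_r+CH^{-12}}{\eta_r}\,\ud r,\qquad
\ud\langle\tilde M\rangle_r\leq\frac{\ud r}{\eta_r^2},
\]
where $\tilde M$ is a local martingale with $\tilde M_{r_0}=0$. As
$\langle\tilde M\rangle_t\leq CH^{-10}$, it is very likely that
$|\tilde M|\leq1$ throughout. Multiplying by
$\exp(-\tilde M+\langle\tilde M\rangle/2)$ and integrating, we obtain
\[
Q_t\leq C(\eta_t/\eta_{r_0})^{1/5}Q_{r_0}+CH^{-12}\leq CH^{-12},
\]
because $Q_{r_0}\leq CH^2$. If $|\xi_j(t)|\leq H^{10}$ then
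$\psi_j\geq H^{-10}/2$, so $(Y_j(t)-a)^2\leq CH^{-2}$. Together with \eqref{mean}
this proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{upper}]
We use Lemma \ref{tilt}, noting that $|W_t|=e^{J_t}\leq e^{\log^2t}$. At time $t$
we always have $|\chi_H(Z_j)|\leq Ce^{-\xi_j^2/2H^2}$ and
\[
|G(Z-Z_j)|\leq Ce^{CH^2}(1+\xi_j^2)^n\mathcal{N}^n .
\]
So $|F_H(Z(t))|\leq Ce^{CH^2}\mathcal{N}^{n+1}$. By the Cauchy--Schwarz
inequality and Lemma \ref{local}, the complement of a very likely event
contributes at most $Ce^{-H^3/3}$ to $\E|W_tF_H(Z(t))|$. This is negligible,
since $|\im\Theta_t(z)|\leq H$.

On the events of Lemmas \ref{local} and \ref{confine} we have $K_t[1]\leq4$, and
hence $\mathcal{N}\leq4H^{10}$. The terms of $F_H$ with $|\xi_j|>H^{10}/2$ are
negligible in the same sense, by the Gaussian decay of $\chi_H$. At most
$8H^{10}$ particles have $|\xi_k|\leq H^{10}$, and their imaginary parts differ
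by at most $2$. So each remaining term has $|G(Z-Z_j)|\leq CH^{10n}$, and by
Lemma \ref{confine}
\[
\big|W_te^{2\pi imZ_j}\big|=e^{J_t-2\pi mY_j}
\leq Ce^{-J_t}\big|e^{2\pi im\Theta_t(z)}\big|
\leq C\Big(\frac{H^{80}}t\Big)^{\Delta}\big|e^{2\pi im\Theta_t(z)}\big| .
\]
Summing over these terms gives the bound. If $z$ is real then all $Y_j\geq0$, so
increasing the frequency can only decrease the modulus of each term.
\end{proof}

\section{From the upper bound to the asymptotics}

From now on $w=t^{1/100}$. Poisson summation gives
$\sum_j\chi_w(u+j)=1+O(e^{-w^2})$ for real $u$. So homogeneity and \eqref{crude}
show that
\begin{equation}\label{window}
P_sF_w(\mathbf{o})=\hat\rho_m(s;G)+O(t^Ce^{-w^2}),\qquad s\leq2t .
\end{equation}
We may take $t$ large in the proofs below. For bounded $t$ the assertions only
say that certain expectations are bounded, which follows from \eqref{crude} and
the $\ell^\infty$ contraction.

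\subsection{Dependence on the initial configuration}

\begin{prop}\label{phase}
Let $1\leq t\leq N$. Then $|\hat\rho_m(t;G)|\leq Ct^{-\Delta+\epsilon}$ for every
$\epsilon>0$. If $x$ is real and $\max_j|x_j-j|\leq t^\kappa$, then
\begin{equation}\label{rel}
P_tF_w(x)=e^{2\pi im\Theta_t(x)}\hat\rho_m(t;G)+O(t^{-\Delta-\kappa}).
\end{equation}
\end{prop}
\begin{proof}
Let $x^u_j=j+ut^{-\kappa}(x_j-j)$ and consider the entire function
\[
f(u)=e^{-2\pi im\Theta_t(x^u)}\,P_tF_w(x^u).
\]
We use Proposition \ref{upper} twice. With $\delta=1/100$ it gives
$|f(u)|\leq t^C$ for complex $u$ with $|u|\leq w/2$.

For real $u$ we can do better. Let $H=t^\delta$ with $\delta$ small. Then
$\chi_w=\chi_H*\chi_{w'}$ for some $w'$, so that
\[
P_tF_w(x^u)=\int\chi_{w'}(s)\,e^{2\pi ims}\,P_tF_H(x^u-s)\,\ud s .
\]
After relabelling, $x^u-s$ is a real configuration within $|u|+1$ of
$\mathbf{o}$. Hence $|f(u)|\leq Ct^{-\Delta+\epsilon}$ for real $u$ with
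$|u|\leq w$. Taking $u=0$ and using \eqref{window} proves the first claim.

Let $f_d$ be the Taylor polynomial of $f$ at $0$ of degree $d$. By the complex
bound, we can choose $d$ independently of $t$ so that
$|f-f_d|\leq Ct^{-\Delta-1}$ on $[-\sqrt w,\sqrt w]$. By the real bound,
$|f_d|\leq Ct^{-\Delta+\epsilon}$ on this interval. Markov's inequality for
polynomials then gives $|f_d'|\leq Cd^2t^{-\Delta+\epsilon}/\sqrt w$ there.
Consequently
\[
|f(t^\kappa)-f(0)|\leq Ct^{-\Delta+\epsilon+\kappa-1/200}\leq Ct^{-\Delta-\kappa}
\]
for small $\epsilon$. With \eqref{window}, this is \eqref{rel}.
\end{proof}

We need this for random starting positions too. Write $U=O_\prec(v)$ if
$\|U\|_p\leq Ct^\epsilon v$ for every $p\geq1$ and $\epsilon>0$.

\begin{cor}\label{random}
If $x$ is a homogeneous ordered random configuration with $x_0=O_\prec(1)$, then
\eqref{rel} holds with the error measured in $L^1$.
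\end{cor}
\begin{proof}
Let $x'_j$ be the point of $[j-t^\kappa,j+t^\kappa]$ nearest to $x_j$. Then $x'$
is ordered, \eqref{rel} applies to it, and $\|x_j-x'_j\|_2$ is smaller than any
power of $1/t$. The same is therefore true of
$\|\Theta_t(x)-\Theta_t(x')\|_2$. Let $X,X'$ be the solutions from $x,x'$ with
the same noise. The $\ell^2$ contraction and homogeneity give
$\|X_k(t)-X'_k(t)\|_2\leq\|x_0-x_0'\|_2$ for every $k$. For a real configuration
$u$, regarding the $u_k$, $k\in\Z$, as separate variables,
\[
|\partial_kF_w(u)|\leq\frac{Ct^C}{1+u_k^2}\Big(\sum_j\frac1{1+u_j^2}\Big)^n.
\]
By \eqref{crude}, this has $L^2$ norm at most $Ct^C/(1+k^2)$ on the segment from
$X(t)$ to $X'(t)$. So $\E|P_tF_w(x)-P_tF_w(x')|$ is also smaller than any power
of $1/t$.
\end{proof}

\subsection{Gaussian fluctuations of the phase}

For the real process, \eqref{ito} holds exactly with $b=0$. Along a vertical line
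$i\eta_r$ with $\dot\eta_r=-c$, \eqref{gen} becomes
\begin{equation}\label{Lam}
\ud\im\Lambda_r(i\eta_r)=\sum_j\frac{\eta_r\,\ud B_j}{X_j^2+\eta_r^2}
+\im\Big(\frac{\theta-1}2S'-\frac\theta2(S-i\pi)^2\Big)\ud r .
\end{equation}
We first check that Corollary \ref{random} applies in the two cases we need.

\begin{lem}\label{rigid}
For the process started from $\mathbf{o}$ we have
$\|X_j(t)-j\|_p\leq C(1+t)^\epsilon$ when $t\leq N$. In equilibrium
$\|y_j-j\|_p\leq CN^\epsilon$.
\end{lem}
\begin{proof}
For an ordered real configuration $x$ let $k_0=\max\{j:x_j<0\}$. Since
$\im\log(1-e^{iu})=(u-\pi)/2$ on $(0,2\pi)$, we have
$\im\Lambda(i0)=-\pi(k_0+\frac12)$, with a further $-\pi/2$ for each particle at
the origin. For a homogeneous configuration and an integer $l$ we have
$\PP[x_0\geq l]=\PP[k_0<-l]$. So it suffices to bound the tails of $k_0$.

The proof of Lemma \ref{local} applies unchanged to $X$ started from
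$\mathbf{o}$. Use \eqref{Lam} with $\eta_r=H^4+c(t-r)$. It is very likely that
the drift is at most $C(H^6/\eta_r^2+1/\eta_r)$ in absolute value, that the
quadratic variation is at most $C\log t$, and hence that
$|\im\Lambda_t(iH^4)|\leq CH^3$. Also, for any $\eta>0$,
\[
|\im\Lambda(i\eta)-\im\Lambda(i0)|
=\Big|\sum_{j:\,X_j\neq0}\arctan\frac\eta{X_j}\Big|\leq C\eta\,|S(i\eta)|,
\]
because $|\arctan(\eta/u)-\eta u/(u^2+\eta^2)|\leq C\eta^2/(u^2+\eta^2)$. The
right side also bounds the number of particles at the origin. So it is very
likely that $|k_0|\leq CH^4$. As $\delta$ is arbitrary, this and \eqref{crude}
prove the first claim.

In equilibrium $I:=\im\Lambda(i0)-\pi\bar y$ is the argument of the
characteristic polynomial. Keating and Snaith \cite{ks} showed that
\[
\E e^{sI}=\prod_{j=0}^{N-1}\frac{\Gamma(1+\theta j)^2}{|\Gamma(1+\theta j+is/2)|^2},
\qquad s\in\mathbb{R}.
\]
The product formula for $\Gamma$ bounds this by $\exp(Cs^2\log2N)$, which gives
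the second claim.
\end{proof}

\begin{lem}\label{gauss}
If $X$ starts from $\mathbf{o}$ and $1\leq t\leq N$, then
\begin{equation}\label{g1}
\E\,e^{2\pi im\Theta_t(X(t))}=\big(T(t)/T(2t)\big)^\Delta+O(t^{-1/2}).
\end{equation}
If $N/2\leq t\leq N$, then
\begin{equation}\label{g2}
\E\,e^{2\pi im(\Theta_t(\mathbf{y})-\bar y)}
=\big(1-e^{-2\pi^2\beta t/N}\big)^\Delta+O(t^{-1/2}).
\end{equation}
\end{lem}
\begin{proof}
In the first case put $s=t$. In the second start $X$ from $\mathbf{y}$ and put
$s=N\log^2N$. In both cases $X_j(r)-j=O_\prec(1)$ for $r\leq s$, by Lemma
\ref{rigid} and, in equilibrium, the stationarity of $X-\bar X$.

Let $\eta\geq ct$. We expand about the lattice, using
$|X_j-i\eta|^{-1}\leq(1+|X_j-j|/\eta)\,|j-i\eta|^{-1}$. At the lattice itself
$\Lambda(\zeta)=\log(1-e^{2\pi i\zeta})$ is exponentially small. We find, at the
point $i\eta$,
\[
S-i\pi=O_\prec(\eta^{-1}),\qquad S'=O_\prec(\eta^{-2}),\qquad
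\pi^{-1}\im\Lambda=\Theta_{\eta/c}(X)+O_\prec(\eta^{-1}).
\]
Likewise, replacing $X_j$ by $j$ in the martingale term of \eqref{Lam} makes an
error whose quadratic variation grows at rate
$O_\prec(\eta^{-2}(\eta^{-1}+N^{-1}))$. Let $\tilde p_u(j)=\sum_lp_u(j+lN)$.
Integrating \eqref{Lam} with $\eta_r=c(t+s-r)$ gives
\begin{equation}\label{lin}
\Theta_t(X(s))=\Theta_{t+s}(X(0))
+\int_0^s\sum_{j=1}^N\tilde p_{t+s-r}(j)\,\ud B_j(r)+O_\prec(1/t).
\end{equation}
The integral is Gaussian. From
$\tilde p_u(j)=N^{-1}\sum_le^{-\pi^2\beta u|l|/N}e^{2\pi ilj/N}$ we get, up to
errors $O(e^{-\pi^2\beta u})$,
\[
\sum_{j=1}^N\tilde p_u(j)=1,\qquad
\sum_{j=1}^N\tilde p_u(j)^2=\frac1N\coth\frac{\pi^2\beta u}N .
\]
In the first case the initial term of \eqref{lin} vanishes, and the variance is
$(\pi^2\beta)^{-1}\log(T(2t)/T(t))+O(1/t)$. This gives \eqref{g1}.

In the second case subtract $\bar X(s)=\bar y+\bar B(s)$ from \eqref{lin}. The
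left side then has the law of $\Theta_t(\mathbf{y})-\bar y$, up to an
exponentially small error. The term $\Theta_{t+s}(\mathbf{y})-\bar y$ is
$O_\prec(e^{-\pi^2\beta s/N})$. The Gaussian term has variance
\[
\frac1N\int_t^\infty\Big(\coth\frac{\pi^2\beta u}N-1\Big)\ud u+O(1/t)
=-\frac{\log(1-e^{-2\pi^2\beta t/N})}{\pi^2\beta}+O(1/t),
\]
and \eqref{g2} follows.
\end{proof}

\subsection{Proofs of the main results}\label{secend}

\begin{proof}[Proof of Theorems \ref{main} and \ref{general}]
Put $a(t)=T(t)^\Delta\hat\rho_m(t;G)$. By Proposition \ref{phase},
$|a(t)|\leq Ct^\epsilon$. Suppose that $2t\leq N$. By \eqref{window}, the Markov
property, Lemma \ref{rigid} and Corollary \ref{random},
\[
\hat\rho_m(2t;G)=\hat\rho_m(t;G)\,\E\,e^{2\pi im\Theta_t(X(t))}
+O(t^{-\Delta-\kappa}).
\]
With \eqref{g1} this becomes
\begin{equation}\label{step}
a(2t)=a(t)+O(t^{-\kappa}).
\end{equation}

Now suppose that $N/2\leq t\leq N$, and start $X$ from $\mathbf{y}$. We have
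$\bar y=\bar X(t)-\bar B(t)$. Up to relabelling, $X(t)$ is in equilibrium and
independent of $\bar B(t)$, since $\bar y$ is uniform. Therefore
\[
\E\big[e^{-2\pi im\bar y}P_tF_w(\mathbf{y})\big]
=e^{-2\pi^2m^2t/N}\,\E\big[e^{-2\pi im\bar y}F_w(\mathbf{y})\big]
=e^{-\Delta\pi^2\beta t/N}N^{-\Delta}A_{m,N}(G).
\]
The last step uses homogeneity and the average over $\bar y$, which integrates
out $\chi_w$. By Corollary \ref{random} and \eqref{g2}, the left side is also
\[
\hat\rho_m(t;G)\big(1-e^{-2\pi^2\beta t/N}\big)^\Delta+O(t^{-\Delta-\kappa}).
\]
Comparing the two expressions gives $a(t)=A_{m,N}(G)+O(N^{-\kappa})$ in this
range.

For general $t\in[1,N]$, sum \eqref{step} over $t,2t,4t,\dots$ until this range
is reached. We obtain $a(t)=A_{m,N}(G)+O(t^{-\kappa})$, and the case $t=1$ shows
that $A_{m,N}(G)$ is bounded. Proposition \ref{amp} now gives \eqref{dens}, and
\eqref{rel} gives Theorem \ref{general}.
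\end{proof}

\begin{proof}[Proof of Corollary \ref{cornv}]
The first term of the series in \eqref{nv} is given by \eqref{dens}. For the
others, apply the last assertion of Proposition \ref{upper} with $m=2$, $G=1$ and
$z=\mathbf{o}$, and remove the window as in \eqref{window}. This gives
$\sup_{m'\geq2}|\hat\rho_{m'}(t)|\leq Ct^{-8/\beta+\epsilon}$, so the remaining
terms sum to $o(t^{-4/\beta})$.
\end{proof}

\begin{rem}
The constants in \eqref{dens} do not depend on $N$. So every limit point of
$\hat\rho_m(t)$ as $N\to\infty$ equals
$(2\pi^2\beta t)^{-\Delta}(A_m(\beta)+O(t^{-\kappa}))$. This is the sense in
which we treat the infinite system; we have not needed to construct it.
\end{rem}

\begin{rem}
The proof explains the exponent. Each doubling of time adds a Gaussian variable
of variance $(\pi^2\beta)^{-1}\log2$ to the phase of the lattice, and so
multiplies the $m$th peak by $2^{-2m^2/\beta}$. At $\beta=2$ the accumulated
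variance is $(2\pi^2)^{-1}\log t$. To leading order this is half of Johansson's
saturation level, one half for each end of the interval.
\end{rem}

\begin{rem}
We have made no attempt to optimize $\kappa$. We also do not know whether the
factor $N^{(m-1)/2}$ in Proposition \ref{rational} can be replaced by a power of
$t$. Uniformly in $N$, all we have shown for a peak with vanishing amplitude is
that it is $O(t^{-\Delta-\kappa})$.
\end{rem}

\end{document}
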